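# Eigenvalues at the Van Hove singularity of square Husimi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of the Husimi graph with two squares at each node diverges as $|\lambda|^{-1/3}$. We study the individual states in this singularity through the closed strings formed by the diagonals of the squares. Among large graphs whose strings have isolated crossings, the density is always unbounded at the origin, and the square lattice has the smallest negative moments. For random gluings of squares with $N$ nodes, conditioned on an invertible adjacency matrix (an event of probability of order $N^{-1/4}$), the eigenvalues of order $N^{-3/2}$ are governed by an integral operator built from a Brownian sheet. Their law depends on the string lengths, and the eigenvectors are not Gaussian. With or without the conditioning, the statistics of the Gaussian orthogonal ensemble hold at energies $E$ with $(\ln N)^3\ll N^{3/2}|E|\le N^{1/200}$.

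---

The spectrum of a large network can be examined on two scales. The spectral density is fixed by the local neighborhoods, as in the Kesten-McKay law [1]. The fluctuations of individual eigenvalues are expected to depend on symmetry alone. For random regular graphs of fixed degree this is now proved: they follow the Gaussian orthogonal ensemble (GOE) at the spectral edge [2] and at each fixed bulk energy [3], and the eigenvectors are Gaussian waves [3,4].

Short loops can produce spectral points of a third kind. Metz, Neri and Bollé [5] computed the density of regular Husimi graphs (see also [6]). With two squares at each node they found a divergence $|\lambda|^{-1/3}$ in the middle of the band. They compared it with the Van Hove singularity of the square lattice and suggested that both have a local origin.

Power-law divergences also occur for dense block matrices [7]. In the closest work known to us, Ebke and Krüger [8] treat a complex Gaussian block model with the same exponent. They obtain its one-point function on the scale $N^{-3/2}$, and find that after rescaling it does not depend on the positive variances. We know of no such result for a sparse graph.

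Here we ask what the eigenvalues and eigenvectors at the singularity of the Husimi graph look like, and whether they too are determined locally. Result 1 proves a sharp form of the suggestion in [5], under a local condition that cannot be omitted. Result 2 finds the states nearest to zero for random graphs with an invertible adjacency matrix, and shows that their law is neither local nor universal. Result 3 shows that GOE statistics return, in a small polynomial window, a few powers of $\ln N$ further out.

### Square Husimi graphs and their strings

We take $N/2$ disjoint squares and glue their $2N$ corners in pairs. This gives a 4-regular graph on $N$ nodes, whose adjacency matrix $J$ counts multiple edges with multiplicity and self-edges twice. A periodic square lattice of even side is one example, glued from the black squares of a checkerboard.

A uniformly random gluing defines the *Husimi ensemble*. According to [5], its limiting resolvent is $(2g-z)^{-1}$ with $g^3-zg^2+2z=0$, so that

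$$\rho(\lambda)\simeq\rho_*|\lambda|^{-1/3}\quad(\lambda\to0),\qquad \rho_*=\frac{\sqrt3}{2^{7/3}\pi}.\tag{1}$$

A square joins each end of one diagonal to each end of the other. Let $B_{xv}$ be the number of ends of the diagonal $x$ at the node $v$. Let $\sigma$ exchange the two diagonals of every square, and let $S$ be its permutation matrix. Then

$$J=B^TSB.\tag{2}$$

The $N$ diagonals, regarded as edges, form disjoint cycles. We call them *strings* and denote their lengths by $N_1\ge\dots\ge N_c$. Along a string, $(Bf)(x)=f(x-1)+f(x)$.

The eigenvectors of $L=BB^T$, called *modes*, are $(-1)^x\cos\theta x$ and $(-1)^x\sin\theta x$ on a single string. The eigenvalue is $4\sin^2(\theta/2)$, where $\theta\in[0,\pi]$ and $\theta\equiv\pi$ modulo $2\pi/N_a$. We use the following facts.

- String $a$ has $N_a\theta_0/\pi+O(1)$ modes with $\theta\le\theta_0$.
- It has a zero mode exactly when $N_a$ is even. All its other modes have $\theta\ge\pi/N_a$.
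- Modes with $\theta<\pi$ are orthogonal to the constant vector $\mathbf 1$.
- On an odd string, all entries of $B^{-1}$ equal $\pm\frac12$.

In particular, $J$ is invertible if and only if all strings are odd.

The uniform gluing is invariant under relabeling the diagonals. Given the string lengths, we may therefore fix $B$ and take $\sigma$ to be a uniform perfect matching. We call this the ensemble with *prescribed lengths*.

The number of gluings with $c_j$ strings of length $j$ is $2^NN!\prod_j(2j)^{-c_j}/c_j!$, which is Ewens' formula [9]. Write $[z^N]$ for the coefficient of $z^N$. Singularity analysis gives

$$h_N\equiv[z^N]\Big(\frac{1+z}{1-z}\Big)^{1/4}\simeq\frac{2^{1/4}N^{-3/4}}{\Gamma(1/4)},$$

and hence

$$\mathbb P(\det J\neq0)=\frac{h_N}{[z^N](1-z)^{-1/2}}\simeq\frac{2^{1/4}\sqrt\pi}{\Gamma(1/4)}\,N^{-1/4}.\tag{3}$$

Uniform random regular graphs of fixed degree at least three, in contrast, are invertible with high probability [10].

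Conditioning on $\det J\ne0$ defines the *invertible ensemble*. There, the string through a given diagonal has odd length $j$ with probability $h_{N-j}/(2Nh_N)$, so $j/N$ has the limiting density $\frac14(1-u)^{-3/4}$. The other strings obey the same rule with $N-j$ in place of $N$. Thus $(N_a/N)_a$ converges to the Poisson-Dirichlet law with parameter $1/4$.

In the Husimi ensemble, $\mathbb E\,2^c=1/[z^N](1-z)^{-1/2}=O(\sqrt N)$. By Markov's inequality and (3), $c\le2\ln N$ with high probability in both ensembles.

Below, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and $C$ denotes constants independent of $N$. A GOE matrix $W$ has $\mathbb EW_{ij}^2=1+\delta_{ij}$.

### The singularity on general graphs

Call a diagonal $x$ *$r$-isolated* if two conditions hold. The strings of $x$ and $\sigma x$ are longer than $2r+1$. No $y\neq x$ within $r$ steps of $x$ along its string has $\sigma y$ within $r$ steps of $\sigma x$.

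A sequence of gluings has *isolated crossings* if, for each $r$, the fraction of $r$-isolated diagonals tends to one. This holds for large periodic square lattices, and for graphs that are locally trees of squares.

**Result 1.** *Let $\nu$ be a limiting spectral measure of a sequence with isolated crossings. For $0<p<1$,*

$$\int|\lambda|^{-p}\,d\nu(\lambda)\ \ge\ \frac{\Gamma(1-p)^2}{\Gamma(1-p/2)^4},\tag{4}$$

*with equality for the square lattice. Consequently*

$$\limsup_{\epsilon\to0}\frac{\nu([-\epsilon,\epsilon])}{\epsilon\ln(1/\epsilon)}\ge\frac1{\pi^2}.$$

To prove this, put $R=(L+\epsilon)^{-1/2}$ and $J_\epsilon=R^{-1}SR^{-1}$. By (2), $J$ has the spectrum of $L^{1/2}SL^{1/2}$, which is $J_\epsilon$ multiplied on both sides by a contraction. The ordered singular values of $J_\epsilon$ are thus at least those of $J$, and they are also at least $\epsilon$.

The Araki-Lieb-Thirring inequality [11] states that $\mathrm{Tr}(RAR)^s\ge\mathrm{Tr}\,R^sA^sR^s$ for positive matrices and $0<s\le1$. With $A=SR^2S$ and $s=p/2$ it yields

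$$\sum_i\max(|\lambda_i|,\epsilon)^{-p}\ge\mathrm{Tr}|J_\epsilon|^{-p}\ge\mathrm{Tr}\,R^pSR^pS.\tag{5}$$

If $f$ is a polynomial of degree at most $r$ and $x$ is $r$-isolated, then

$$[f(L)Sf(L)S]_{xx}=f(L)_{xx}\,f(L)_{\sigma x,\sigma x}=\Big[\frac1\pi\int_0^\pi f\big(4\sin^2\tfrac\theta2\big)d\theta\Big]^2.$$

By uniform approximation, $N^{-1}\mathrm{Tr}\,R^pSR^pS$ tends to this expression with $f(u)=(u+\epsilon)^{-p/2}$. We divide (5) by $N$, let $N\to\infty$, and then let $\epsilon\downarrow0$ by monotone convergence. This gives (4), since

$$\frac1\pi\int_0^\pi\big(2\sin\tfrac\theta2\big)^{-p}d\theta=\frac{\Gamma(1-p)}{\Gamma(1-p/2)^2}.$$

The lattice dispersion can be written as $4\cos a\cos b$ with independent uniform angles, so the lattice gives equality.

Finally, suppose that $\nu([-\epsilon,\epsilon])\le\gamma\epsilon\ln(1/\epsilon)$ for small $\epsilon$. As $p\to1$, the left side of (4) is then at most $\gamma(1-p)^{-2}+O(1)$. The right side behaves as $\pi^{-2}(1-p)^{-2}$, so $\gamma\ge\pi^{-2}$. ∎

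Some condition on the crossings is needed. The squares $(v,v+1,v+4,v+3)$, with $v$ even, form a chain with dispersion $4\cos k\cos2k$. Its zeros are simple, so its density is bounded near the origin.

### Gaussian approximation of the matching

Once the lengths are prescribed, all the randomness is in $S$. We need two estimates in the spirit of Hoeffding's combinatorial central limit theorem [12].

First, $\mathbb ES=(\mathbf 1\mathbf 1^T-I)/(N-1)$, and for $N\ge6$ and deterministic matrices $A,A'$,

$$\mathbb E\|A(S-\mathbb ES)A'\|_2^2\le\frac4N\|A\|_2^2\|A'\|_2^2.\tag{6}$$

Indeed, a given pair belongs to the matching with probability $1/(N-1)$, and two disjoint pairs do with probability $1/[(N-1)(N-3)]$. The disjointness graph on pairs has eigenvalues $\binom{N-2}2$, $3-N$ and $1$. The covariance matrix of $(S_{xy})_{x<y}$ therefore has norm $(N-2)/[(N-1)(N-3)]\le2/N$. This gives $\mathrm{Var}\langle u,Su'\rangle\le4|u|^2|u'|^2/N$, and (6) follows entry by entry.

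The second estimate is a coupling.

**Lemma.** *Let $\Omega$ be a set of at most $\varsigma N$ diagonals, with $\varsigma\le1/4$. Let $u_1,\dots,u_d$ be orthonormal vectors, orthogonal to $\mathbf 1$ and vanishing on $\Omega$, with $N\sum_ju_j(x)^2\le b^2$ for all $x$. There is a coupling with a $d\times d$ GOE matrix $W$, independent of the restriction of $\sigma$ to $\Omega$, such that*

$$\mathbb E\Big\|\big(\sqrt N\langle u_i,Su_j\rangle\big)_{ij}-W\Big\|_2\le C\big(d\varsigma+b^6N^{-1/7}\big).\tag{7}$$

For the proof, write $\phi(x)=\sqrt N(u_j(x))_j$, so that $|\phi|\le b$ and $d\le b^2$. Reveal the pairs meeting $\Omega$, which leaves $N'\ge(1-2\varsigma)N$ diagonals. Draw the remaining pairs $(x_p,y_p)$ one at a time, uniformly. The matrix in (7) is $\sum_pA_p$, with

$$A_p=N^{-1/2}\big[\phi(x_p)\phi(y_p)^T+\phi(y_p)\phi(x_p)^T\big].$$

Over the complement of $\Omega$, the averages of $\phi$ and $\phi\phi^T$ are $0$ and $\eta I$, where $\eta=N/(N-|\Omega|)$. When $r$ diagonals remain, they form a uniform $r$-subset of this complement. Their averages $m_r$ and $C_r$ of $\phi$ and $\phi\phi^T$ thus obey

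$$\mathbb E|m_r|^2\le b^2/r,\qquad \mathbb E\|C_r-\eta I\|_2^2\le b^4/r.$$

We compare $A_p$ with independent matrices $\Gamma_p$, each distributed as $\eta\sqrt{2/N}$ times a GOE matrix.

- The conditional mean of $A_p$ is $2N^{-1/2}(rm_rm_r^T-C_r)/(r-1)$. Its expected norm is at most $Cb^2/(r\sqrt N)$.
- The conditional mean of $A_p\otimes A_p$ differs from $\mathbb E\,\Gamma_p\otimes\Gamma_p$ by at most $Cb^4/(N\sqrt r)$ in expected Hilbert-Schmidt norm. The trace norm is at most $d$ times larger.
- The third absolute moments of $A_p$ and $\Gamma_p$ are at most $Cb^6N^{-3/2}$.

Convolving a 1-Lipschitz test function with a Gaussian of width $\tau\le1$ changes it by at most $d\tau$, and bounds its $k$-th derivative by $C\tau^{1-k}$. Following Lindeberg, we replace $A_p$ by $\Gamma_p$ one at a time, from the last to the first, and expand to third order.

Conditionally on the pairs meeting $\Omega$, this bounds the Wasserstein distance between $\sum A_p$ and $\sum\Gamma_p$. The bound has expectation at most $C(d\tau+\tau^{-2}b^6N^{-1/2}\ln N)$, and we take $\tau=N^{-1/6}$. The sum $\sum\Gamma_p$ is a GOE matrix times $\eta\sqrt{N'/N}=1+O(\varsigma)$. Choosing an optimal coupling for each value of the revealed pairs proves (7). ∎

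### Spectra at the singularity

Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ sum to one, and cut $[0,1]$ into consecutive intervals $I_a$ of these lengths. Let $\beta$ be a Brownian sheet, and put $\beta^s(\xi,\zeta)=[\beta(\xi,\zeta)+\beta(\zeta,\xi)]/\sqrt2$. For $\xi\in I_a$ and $\zeta\in I_b$ define

$$K(\xi,\zeta)=\frac14\int_{I_a\times I_b}\mathrm{sgn}(\xi-\xi')\,\mathrm{sgn}(\zeta-\zeta')\,d\beta^s(\xi',\zeta').\tag{8}$$

This is a combination of four rectangular increments of $\beta^s$, so the kernel is almost surely bounded. Brownian sheets are known to describe the fluctuations of random permutations [12], and random operators describe the spectral edges of the classical ensembles [13].

We lay the strings end to end on $[0,1]$. A vector $f$ on the nodes is identified with the step function with values $(-1)^v\sqrt Nf(v)$, where $v$ is the position along the string.

**Result 2.** *Let the prescribed lengths be odd, with $N_a/N\to\alpha_a$ and $\sum_a\alpha_a=1$. Then $N^{-3/2}J^{-1}$ converges in distribution to $K$, in Hilbert-Schmidt norm.*

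*Almost surely, $K$ has infinitely many positive eigenvalues $\mu_1>\mu_2>\dots$, all simple, and their normalized eigenfunctions $\psi_k$ are bounded. The $k$-th smallest positive eigenvalue $\lambda_k^+$ of $J$ and its normalized eigenvector $f_k$ satisfy*

$$N^{3/2}\lambda_k^+\to1/\mu_k,\qquad f_k\to\psi_k\ \text{ in }L^2\text{, up to sign},\tag{9}$$

*jointly in distribution for finitely many $k$. The same holds for the negative eigenvalues. These statements also hold in the invertible ensemble, with $(\alpha_a)$ Poisson-Dirichlet of parameter $1/4$ and independent of $\beta$.*

On $I_a$, the kernel $\frac12\mathrm{sgn}(\xi-\xi')$ inverts $d/d\xi$ with antiperiodic boundary conditions. Consider the functions $\sqrt{2/\alpha_a}\cos q\xi$ and $\sqrt{2/\alpha_a}\sin q\xi$ on $I_a$, where $q=\pi(2r+1)/\alpha_a$, $r\ge0$, and $\xi$ is measured from the left end. They form an orthonormal basis $(e_j)$ with wave numbers $q_j$. The kernel maps this basis to another orthonormal basis, multiplied by the factors $1/q_j$. Hence

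$$\langle e_i,Ke_j\rangle=\frac{W_{ij}}{q_iq_j},\qquad\sum_jq_j^{-2}=\frac14\sum_a\alpha_a^2,\tag{10}$$

where $W$ is an infinite GOE matrix.

Let $v_j$ be the corresponding normalized eigenvector of $B^TB$, with eigenvalue $L_j$, and let $u_j=Bv_j/\sqrt{L_j}$. For fixed $j$ we have $v_j\to e_j$ in $L^2$ and $N\sqrt{L_j}\to q_j$. By (2),

$$\langle v_i,N^{-3/2}J^{-1}v_j\rangle=\frac{\sqrt N\langle u_i,Su_j\rangle}{N\sqrt{L_i}\;N\sqrt{L_j}}.$$

The Lemma, with $\Omega$ empty and $b$ bounded, shows that every fixed finite block converges in distribution to the same block of (10).

To control the rest, put $D=B^{-1}/N$, so that $N^{-3/2}J^{-1}=\sqrt NDSD^T$. The contribution of $\mathbb ES$, to the whole operator or to a block, is $O(N^{-1/2})$ because $D\mathbf 1=\mathbf 1/(2N)$. Let $\Pi$ project on the chosen $u_j$. By (6), the centered part outside the block has mean square norm at most $C\|D\|_2^2\|D(I-\Pi)\|_2^2$.

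Since the entries of $B^{-1}$ are $\pm\frac12$ on each string, $\|D\|_2^2=\sum_aN_a^2/(4N^2)\to\sum_jq_j^{-2}$. Therefore $\|D(I-\Pi)\|_2^2$ tends to a tail of this convergent series, which can be made arbitrarily small. This proves the convergence to $K$.

The leading $k\times k$ block $K_{11}$ of (10) is congruent to a GOE matrix. Its numbers of positive and negative eigenvalues thus diverge with $k$, and $K$ has infinitely many of each.

Suppose that $\mu\neq0$ is a multiple eigenvalue. For large $k$ the complementary block has $\|K_{22}\|<|\mu|$, and then

$$K_{11}-\mu+K_{12}(\mu-K_{22})^{-1}K_{21}$$

has corank at least two. Such symmetric matrices have codimension three. Given the other blocks, the admissible $K_{11}$ therefore form a null set, even when $\mu$ varies. As $K_{11}$ has a density and is independent of the other blocks, the nonzero eigenvalues are almost surely simple.

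Norm convergence now gives (9), and $\psi_k=K\psi_k/\mu_k$ is bounded because the kernel is. The invertible ensemble is handled by conditioning on the lengths. ∎

The limit is not universal. Put $p_k=\sum_jq_j^{-2k}$. By (10), the limit $\|K\|_2^2$ of $N^{-3}\sum_i\lambda_i^{-2}$ satisfies

$$\mathbb E\|K\|_2^2=p_1^2+p_2,\qquad\mathrm{Var}\|K\|_2^2=4(p_2^2+p_4).\tag{11}$$

For $r$ intervals of equal length, $p_k$ is proportional to $r^{1-2k}$. The variance divided by the squared mean is then positive and of order $r^{-2}$. There are thus infinitely many limit laws, even up to a change of scale. All of them come from graphs with the same local limit, and hence with the same density (1).

The eigenvectors are not Gaussian either. The empirical distribution of $\sqrt N|f_k(v)|$ converges to that of $|\psi_k|$, which has bounded support and second moment one.

### Spectra near the singularity

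We now allow strings of either parity and move away from the origin. We write $\mathrm{Sine}_1$ for the bulk GOE point process with unit density.

**Result 3.** *Prescribe any lengths, with $c$ strings. Let $E=E_N$ be such that $n=N|E|^{2/3}$ satisfies $n/c^2\to\infty$ and $n\le N^{1/300}$. Then the number of eigenvalues strictly between $0$ and $E$, divided by $n$, tends to $\frac32\rho_*$ in probability. Moreover,*

$$\big\{N\rho_*|E|^{-1/3}(\lambda_i-E)\big\}_i\to\mathrm{Sine}_1\tag{12}$$

*in distribution, in the vague topology. In particular, both statements hold in the Husimi ensemble and in the invertible ensemble when $(\ln N)^3\ll N^{3/2}|E|\le N^{1/200}$.*

The last sentence follows from $c\le2\ln N$. For the rest, we reduce $J$ to a dense Gaussian matrix of size about $n$. Valkó and Virág [14] obtained GOE statistics for Schrödinger operators on long boxes through a different reduction of this type.

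We use the following known facts. Let $H$ be a real symmetric $d\times d$ matrix with independent Gaussian entries on and above the diagonal. Assume that the variances lie between $1/(Cd)$ and $C/d$, and that $\|\mathbb EH\|\le C$. Then there is a deterministic probability density $\rho_H$ with three properties.

(a) It is Hölder continuous, with exponent and constant depending only on $C$ [15, Prop. 2.2].

(b) As $d\to\infty$, the fraction of eigenvalues in a fixed interval differs from the mass of $\rho_H$ on it by $o(1)$ in probability [16, Thm. 2.1].

(c) If $\rho_H(0)$ is bounded away from zero, the correlation functions of the eigenvalues multiplied by $d\rho_H(0)$ converge to those of $\mathrm{Sine}_1$ [16, Cor. 2.6]. These functions determine $\mathrm{Sine}_1$, so the point process converges too.

*The counting function.* We take $E>0$; for $E<0$, replace $S$ by $-S$ throughout. Set

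$$G=(N/n)^{1/2}S,\qquad V=(N/n)^2L,$$

and let $\mathcal P(s)$ be the number of positive eigenvalues of $G-sV$. This matrix is proportional to $S-sL/E$. By (2), for $s>0$ the dimension of its kernel is the multiplicity of $E/s$ as an eigenvalue of $J$.

The eigenvalues of $G-sV$ do not increase with $s$, and its determinant is a nonzero polynomial. Hence $J$ has $\mathcal P(s)-\mathcal P(\infty)$ eigenvalues in $(0,E/s)$, where $\mathcal P(\infty)\le\dim\ker L\le c$.

*Gaussian replacement.* Label the modes by $t=N\theta/(\pi n)$. There are $nt_0+O(c)$ modes with $t\le t_0$. We always have $4t^2\le V\le\pi^2t^2$, and $V=\pi^2t^2(1+o(1))$ for $t\le n^7$.

Call a string short if $N_a\le Nn^{-12}$, and long otherwise. The nonzero modes of short strings have $t\ge n^{11}$. Fix $\kappa\ge1$ and divide the modes into four classes:

- class $0$: the zero modes of short strings;
- class $l$: the modes of long strings with $t\le\kappa$;
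- class $h$: the modes with $\kappa<t\le n^7$;
- class $f$: the modes with $t>n^7$.

Let $P$ equal $I$ on the classes $0,l$ and $V^{-1/2}$ on $h,f$. Then $\mathrm{Tr}P^2\le Cn$, of which class $f$ contributes at most $Cn^{-6}$.

By (6), the centered part of $PGP$ in the rows and columns of class $f$ has mean square norm at most $Cn^{-6}$. The contribution of $\mathbb EG$ has operator norm $O(N^{-1/2})$, since $|P\mathbf 1|^2=n^2/(4N)$.

Next we apply the Lemma to the classes $l$ and $h$, with $\Omega$ the union of the short strings. Here $d\le Cn^8$, $\varsigma\le cn^{-12}$ and $b^2\le Cn^{12}$, so the error (7) is $O(n^{-3})$. From now on, the blocks of $G$ within these two classes denote the blocks of $n^{-1/2}W$. They are independent of the columns of class $0$, which depend only on $\sigma$ restricted to $\Omega$.

With high probability we obtain, for all $y$,

$$P[G-(1+y)V]P=T-yU+\Delta,\qquad\|\Delta\|\le n^{-2},\tag{13}$$

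where the left side contains the original $G$. In the order $l,0,h,f$,

$$T=\begin{pmatrix}G_{ll}-V_l&G_{l0}&X^T&0\\ G_{0l}&G_{00}&X_0^T&0\\ X&X_0&Z-I&0\\0&0&0&-I\end{pmatrix},\qquad U=\mathrm{diag}(V_l,0,I,I),$$

with $X=P_hG_{hl}$, $X_0=P_hG_{h0}$ and $Z=P_hG_{hh}P_h$.

For a matrix $\Gamma$ of independent standard Gaussians, $\|A\Gamma A'\|$ has mean at most $\|A\|\|A'\|_2+\|A\|_2\|A'\|$ and variance at most $\|A\|^2\|A'\|^2$ [17]. We have $\|P_h\|\simeq1/(\pi\kappa)$ and $\|P_h\|_2^2\simeq n/(\pi^2\kappa)$. Writing $W=(\Gamma+\Gamma^T)/\sqrt2$, we find with high probability

$$\|Z\|\le\frac{2\sqrt2}{\pi^2\kappa^{3/2}}+o(1)<\frac12,\qquad\|X\|\le\frac2{\pi\sqrt\kappa}+o(1)<\frac2{3\sqrt\kappa}.\tag{14}$$

*The mean density.* Deleting class $0$ changes $\mathcal P(1)$ by at most $c$. We then take the Schur complement of the negative definite blocks $h,f$. By (13) and (14), it differs from $G_{ll}-V_l$ by less than $1/\kappa$ in norm. Up to an error $c$, $\mathcal P(1)$ therefore lies between the numbers of eigenvalues of $V_l-G_{ll}$ below $-1/\kappa$ and below $1/\kappa$.

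By Pastur's theorem [18], the counting measure of $V_l-G_{ll}$, divided by $n$, converges in probability to a measure $\nu_\kappa$ with a density. For $\mathrm{Im}\,z>0$, its Stieltjes transform is the unique solution with $\mathrm{Im}\,m>0$ of

$$m=\int_0^\kappa\frac{dt}{\pi^2t^2-z-m}.\tag{15}$$

Differentiating in $z$ and comparing at $z=i\infty$ shows that

$$\int\ln(\lambda-z)\,d\nu_\kappa(\lambda)=\int_0^\kappa\ln(\pi^2t^2-z-m)\,dt+\frac{m^2}2.\tag{16}$$

As $\kappa\to\infty$, equation (15) tends to $m=\frac12(-z-m)^{-1/2}$. At $z=0$ this has the simple root $m_*=2^{-2/3}e^{i\pi/3}$, and the convergence is uniform nearby. Rouché's theorem and uniqueness give $m\to m_*$ as $\kappa\to\infty$ and $z\to0$.

On the real axis, the imaginary part of (16) is $-\pi\nu_\kappa((-\infty,z])$. We use $\int_0^\infty\ln[1+u^2/(\pi t)^2]\,dt=u$, with $u=\sqrt{-m_*}=2^{-1/3}e^{-i\pi/3}$. This gives

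$$\nu_\kappa\big((-\infty,\pm1/\kappa]\big)\to-\frac1\pi\mathrm{Im}\Big(u+\frac{m_*^2}2\Big)=\frac32\rho_*.$$

The argument is unaffected by a constant factor in $n$, so we may replace $E$ by $E/s$. For each fixed $s>0$,

$$\mathcal P(s)/n\to\tfrac32\rho_*s^{-2/3}\quad\text{in probability}.\tag{17}$$

This proves the first assertion of Result 3. It also recovers the constant in (1) without the cavity method.

*The zero modes.* Class $0$ cannot be discarded on the scale of single eigenvalues, and its columns are not Gaussian. We set $\kappa=1$ from now on, and claim that in probability

$$\|G_{l0}^TG_{l0}-I\|\to0,\qquad\|X_0^TX_0-\pi^{-2}I\|\to0.\tag{18}$$

Let $w$ be the projector on class $l$ in the first case, and $V^{-1}$ restricted to class $h$ in the second. As a function of $t$, it lies in $[0,1]$ and has total variation at most two. Its integral $\bar w$ tends to $1$ or $\pi^{-2}$, respectively. Put $\mathcal K=(N/n)w$. The matrices in (18) have entries $\langle Sz_a,\mathcal KSz_b\rangle$, where $z_a(x)=(-1)^x/\sqrt{N_a}$ are the modes of class $0$.

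The matrix $\mathcal K$ vanishes on the short strings. On a long string $a$ its diagonal is constant, by rotation symmetry, and equals $\bar w+O(N/(nN_a))$. Also $\|\mathcal K\|_2^2\le CN^2/n$. For distinct $x,x'\in\Omega$ it follows that

$$\mathbb E|\mathcal K_{\sigma x,\sigma x}-\bar w|\le Cc/n,\qquad\mathbb E\,\mathcal K_{\sigma x,\sigma x'}^2\le C/n.\tag{19}$$

Divide each short even string into consecutive pairs $i=(x,x+1)$, with $x$ odd. Let $\delta_x$ denote a coordinate vector and put $g_i=\mathcal K^{1/2}(\delta_{\sigma(x+1)}-\delta_{\sigma x})$. Then

$$\langle Sz_a,\mathcal KSz_b\rangle=(N_aN_b)^{-1/2}\sum_{i\subset a,\ j\subset b}\langle g_i,g_j\rangle.$$

Conjugating $\sigma$ by the transposition of the pair $i$ preserves its law. It reverses $g_i$, and it fixes every other $g_j$ because $\mathcal K$ vanishes on $\Omega$. The terms with $i\ne j$, for different sets $\{i,j\}$, are therefore orthogonal random variables.

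By (19), these terms contribute a matrix with mean square Hilbert-Schmidt norm $O(c^2/n)$. The terms with $i=j$ contribute $\bar wI$, plus a diagonal matrix of expected norm $O(c^2/n+c/\sqrt n)$. Since $c^2\ll n$, this proves (18).

*Reduction to a dense matrix.* Eliminating class $h$ from $T$ changes $G_{l0}$ and $G_{00}$ into

$$Q=G_{l0}+X^T(I-Z)^{-1}X_0,\qquad Y=G_{00}+X_0^T(I-Z)^{-1}X_0.$$

By (14) and (18), the correction in $Q$ has norm at most $4/9$ with high probability. The singular values of $Q$ then lie in $[\frac12,2]$.

The matrix $Y$ may be nearly singular, so we eliminate class $0$ together with a few partners from class $l$. Let $\mathcal Z_1$ and $\mathcal Z_2$ be the spectral subspaces where $|Y|\le1/200$ and $|Y|>1/200$. Let $\mathcal E$ be the orthogonal complement of $Q\mathcal Z_2$ in the range of $Q$. Let $\mathcal R$ be the orthogonal complement of $\mathcal E$ in class $l$, so that $\dim\mathcal R=n+O(c)$.

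These spaces are independent of $G_{ll}$. By orthogonal invariance, the compression of $\sqrt n\,G_{ll}$ to $\mathcal R$ is a GOE matrix, conditionally on all other blocks of $T$. We condition on those other blocks. With high probability they satisfy the bounds above, and the rows of $G_{ll}$ in $\mathcal E$ form a matrix of norm at most $3$.

Write $T$ in two blocks, where the index $1$ stands for $\mathcal R$ and the index $2$ for its complement. Eliminating $h$ and $f$ from $T_{22}$ leaves, on $\mathcal E\oplus\mathcal Z_1\oplus\mathcal Z_2$, the matrix

$$\begin{pmatrix}A&Q_1&0\\Q_1^T&Y_1&0\\0&0&Y_2\end{pmatrix},\qquad\|A\|\le15.$$

The square matrix $Q_1$ has $\|Q_1^{-1}\|\le2$, because $Qz$ is at distance at least $|z|/2$ from $Q\mathcal Z_2$ for $z\in\mathcal Z_1$. With $Y_1$ replaced by zero, the upper block thus has an inverse of norm at most $62$. Since $\|Y_1\|\le1/200$ and $\|Y_2^{-1}\|\le200$, we conclude that $\|T_{22}^{-1}\|\le C$. We also have $\|T_{12}\|\le C$.

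For $\varphi\in\mathcal R$ define $\Phi\varphi=\varphi-T_{22}^{-1}T_{21}\varphi$, and put

$$M=\Phi^TU\Phi,\qquad H=M^{-1/2}\big(T_{11}-T_{12}T_{22}^{-1}T_{21}\big)M^{-1/2}.\tag{20}$$

Clearly $M\le C$. For a lower bound, let $F=\Phi\varphi$. The components of $TF$ in class $h$ vanish, so

$$XF_l+X_0F_0=(I-Z)F_h.$$

Keep the rows with $1<t\le5$ and multiply them by $V^{1/2}\le5\pi$. Then project orthogonally to the at most $c$ columns that act on $F_0$. What remains on the left is a $(4n+o(n))\times(n+o(n))$ matrix of independent Gaussians of variance $1/n$, applied to $F_l$.

With high probability its least singular value is at least $1-o(1)$ [17], and this event does not involve $G_{ll}$. Hence $|\varphi|\le|F_l|\le30|F_h|$. As $U=I$ on class $h$, we get $M\ge1/900$.

In the coordinates given by $\Phi$ and block $2$, the matrix $T$ is block diagonal. The perturbation $-yU+\Delta$ adds $-yM+O(n^{-2})$ to block $1$ and $O(|y|+n^{-2})$ to the other blocks. For small $|y|$ it preserves the number $\mathcal P_2$ of positive eigenvalues of block $2$. One more Schur complement gives

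$$\mathcal N_H(y+\epsilon_y)\le\mathcal P(1+y)-\mathcal P_2\le\mathcal N_H(y-\epsilon_y),\qquad\epsilon_y=C(y^2+n^{-2}),\tag{21}$$

where $\mathcal N_H(y)$ counts the eigenvalues of $H$ above $y$.

*The local statistics.* Under our conditioning, $M$ is deterministic. In an eigenbasis of $M$, the matrix $H$ has bounded mean and independent Gaussian entries of variance $(1+\delta_{ij})/(nM_iM_j)$. Properties (a)–(c) therefore apply.

For small fixed $y>0$, equation (17) gives

$$[\mathcal P(1-y)-\mathcal P(1+y)]/n=2\rho_*y+O(y^2)+o(1).$$

By (21), (a) and (b), the same quantity equals $2\rho_H(0)y+O(y^{1+\gamma})+o(1)$ for some $\gamma>0$. Letting $N\to\infty$ and then $y\to0$ shows that $\rho_H(0)\to\rho_*$ in probability.

By (c), the eigenvalues of $n\rho_*H$ converge to $\mathrm{Sine}_1$. For $y=O(1/n)$ the error $\epsilon_y$ in (21) is $o(1/n)$, so the points $n\rho_*y_i$, with $y_i=E/\lambda_i-1$, have the same limit. Finally,

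$$N\rho_*E^{-1/3}(\lambda_i-E)=-\frac{n\rho_*y_i}{1+y_i},$$

and $\mathrm{Sine}_1$ is invariant under reflection. This proves (12). ∎

### Conclusions

The Van Hove singularities of the square lattice and of the square Husimi graph share a one-dimensional origin in the long waves on strings of diagonals. When the strings have isolated crossings, the density is unbounded at the origin, and the lattice minimizes the moments $\int|\lambda|^{-p}d\nu$ for $0<p<1$.

The individual states depend on more than local structure. For random graphs with an invertible adjacency matrix, the states nearest to zero are those of the operator (8), and their law depends on the lengths of macroscopic strings. This dependence disappears from the local eigenvalue statistics in the window $(\ln N)^3\ll N^{3/2}|E|\le N^{1/200}$, where the GOE law holds with or without invertibility.

Two ranges are not covered. For typical graphs, which have zero modes, we have not found the law of the nonzero eigenvalues with $N^{3/2}|\lambda|=O((\ln N)^3)$. We have also not treated energies above the window of Result 3, whose upper end comes from the coupling (7).

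---

[1] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959); B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[2] J. Huang, T. McKenzie, H.-T. Yau, *Ramanujan property and edge universality of random regular graphs*, arXiv:2412.20263.

[3] Y. He, J. Huang, X. Wang, *Bulk universality of random regular graphs*, arXiv:2610.08127; OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026).

[4] Á. Backhausz, B. Szegedy, Ann. Probab. **47**, 1677 (2019).

[5] F. L. Metz, I. Neri, D. Bollé, *Spectra of sparse regular graphs with loops*, arXiv:1107.4127.

[6] D. Bollé, F. L. Metz, I. Neri, *On the spectra of large sparse graphs with cycles*, arXiv:1206.1512.

[7] T. Krüger, D. Renfrew, *Singularity degree of structured random matrices*, arXiv:2108.08811.

[8] M. Ebke, T. Krüger, *Universal scaling limits at the spectral singularity of structured random matrices*, arXiv:2511.19308.

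[9] R. Arratia, A. D. Barbour, S. Tavaré, *Logarithmic Combinatorial Structures*, European Mathematical Society (2003).

[10] J. Huang, Duke Math. J. **170**, 3977 (2021).

[11] H. Araki, Lett. Math. Phys. **19**, 167 (1990).

[12] W. Hoeffding, Ann. Math. Statist. **22**, 558 (1951); G. Chapuy, *Random permutations and their discrepancy process*, DMTCS Proceedings AH (2007).

[13] A. Edelman, B. D. Sutton, J. Stat. Phys. **127**, 1121 (2007); J. A. Ramírez, B. Rider, Comm. Math. Phys. **288**, 887 (2009).

[14] B. Valkó, B. Virág, *Random Schrödinger operators on long boxes, noise explosion and the GOE*, arXiv:0912.0097.

[15] O. H. Ajanki, L. Erdős, T. Krüger, *Stability of the matrix Dyson equation and random matrices with correlations*, arXiv:1604.08188.

[16] L. Erdős, T. Krüger, D. Schröder, *Random matrices with slow correlation decay*, arXiv:1705.10661.

[17] Y. Gordon, Israel J. Math. **50**, 265 (1985); K. R. Davidson, S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland (2001), p. 317.

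[18] L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972).
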